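# Globally Optimal Joint Synthesis of Safety Certificate and Safe Control Policy with Near-Minimax Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

When the dynamics are unknown, a safety certificate and a safe policy have to be learned together. Ma et al. (2022) give an asymptotic, local convergence theorem for this problem. We give a global, finite-time guarantee for a different model-free algorithm. Suppose that a smooth safety critic with $p$ parameters and a smooth reward critic with $d$ parameters can certify some policy with margin $\delta$. After $\tilde O(\delta^{-p/2}\varepsilon^{-\max\{d,4\}/2})$ episodes, the algorithm returns a certificate and a policy that obey the safe action constraint for a whole episode with probability at least $1-\varepsilon$. Their expected return is within $\varepsilon$ of the best that the critics can certify. Only $\tilde O(\delta^{-p/2})$ training episodes leave the safe set after being certified. Neither bound depends on the episode length or the state dimension. We assume no regularity of the dynamics, data coverage, Bellman completeness or prior safe controller. The second bound is minimax optimal up to logarithms, and so is the first when $d\ge4$. A learner restricted to a single safety critic can need $\Omega(\delta^{-p})$ episodes.

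## 1 Introduction

A robot trained by reinforcement learning (RL) often has to respect a state constraint at every step. Control theory meets this requirement with a *safety certificate*, or *safety index*. This is an energy function that some controller can lower when it is positive and keep nonpositive afterwards (Liu and Tomizuka, 2014; Ames et al., 2014). Without a model, neither the certificate nor the controller is available at the start.

Ma et al. (2022) proposed FAC-SIS, which updates a policy, a Lagrange multiplier and a safety index on three timescales. Their main theorem states that, for smooth networks and exactly evaluated critics, the iterates converge almost surely to a local optimum. However, a locally optimal index can be invalid, and a locally optimal policy can be far from the best safe one. The theorem also bounds neither the training time nor the number of accidents during training.

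This paper addresses these points together. An obvious global method discretizes the parameters and discards one candidate after each failure. Its bound is of order $\delta^{-p}$ accidents, because a counterexample to a nonconvex certificate condition may exclude very few candidates. We instead arrange the candidates in layers, each of which can substitute for all the layers above it. An accident then requires a counterexample in many layers, which halves the exponent. The difficulty is to keep this saving while optimizing the reward and returning a stationary certificate.

***Contributions.*** 1. We prove a global, finite-time guarantee for joint synthesis (Theorem 1). It implies almost sure convergence in risk and return, with finitely many unsafe episodes (Corollary 1). 2. We show that the number of unsafe episodes is independent of the size of the reward critic and of the episode length. 3. We prove matching lower bounds, and a quadratic separation from learners that return a single safety critic (Theorem 2).

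### 1.1 Related works

Yu et al. (2022) and Ganai et al. (2023) combine multi-timescale training with reachability functions, and their guarantees are again local and asymptotic. Stronger guarantees are known in more restrictive settings. Feasible policy iteration uses exact policy evaluation and improvement (Yang et al., 2023). Castellano et al. (2021) and Rao et al. (2026) treat finite state and action spaces. Zhang et al. (2026) analyze multiplier networks under exact function approximation. Vignola et al. (2026) learn a dynamics model, starting from a prior set of safe policies.

We measure validity by the probability of a violation on a fresh trajectory, as in Boffi et al. (2020). Koochakzadeh and Makin (2026) obtain sharp rates for this risk from expert data under a coverage condition. Ravanbakhsh and Sankaranarayanan (2019) obtain polynomial bounds for linear certificate families by querying a demonstrator and a verifier. Wen and Van Roy (2017) bound the suboptimal episodes in deterministic systems by the eluder dimension, when the class contains the optimal value function. Our critics need to satisfy only one-sided inequalities.

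Several tools are borrowed. Discarding refuted candidates is the principle of unfalsified control (Safonov and Tsao, 1997). The nearest-point construction behind the square root is due to Dudley (1974) and Bronshtein and Ivanov (1975). Geometric kernels and their repeated peeling come from Agarwal et al. (2004, 2008). We also use random scalarization (Zhang and Golovin, 2020), a running budget (Sootla et al., 2022) and online-to-batch conversion (Littlestone, 1989).

## 2 Problem Formulations

We study a Markov decision process with Borel state space $\mathcal S$, compact Euclidean action set $\mathcal A$ and discount factor $\gamma\in(0,1)$. The deterministic dynamics $s'=\mathcal F(s,a)$ and the reward $r(s,a)\in[0,1]$ are measurable and unknown. Each episode has $T$ steps and starts from an independent draw $s_0$ of an unknown distribution $f$. The safe set $\mathcal S_s=\{\phi_0\le0\}$ is known. So is a possibly empty set $\mathcal S_0\subseteq\mathcal S_s$ of states that the learner is required to certify.

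For a descent rate $\eta>0$, the *safe action constraint* of an index $\phi$ is
$$\phi(s')<\max\{\phi(s)-\eta,\,0\}.\tag{1}$$

**Definition 1 (Risk and certified return).** The certified set of $\phi$ is $\mathcal C_\phi=\{\phi\le0\}\cap\mathcal S_s$. An episode is *unsafe* if it visits $\mathcal C_\phi$ and later leaves $\mathcal S_s$. It *fails* if it is unsafe or violates (1) at some step. For a policy $\pi$, which may use the history of the episode, let
$$\operatorname{Risk}(\phi,\pi)=\Pr(\text{the episode fails}),\qquad \Gamma(\phi,\pi)=\mathbb E\Big[\mathbf 1\{s_0\in\mathcal C_\phi\}\sum_{t<T}\gamma^tr_t\Big].$$

If $f$ is supported on $\mathcal S_0\subseteq\mathcal C_\phi$, then $\Gamma$ is the ordinary return and every exit from $\mathcal S_s$ counts as unsafe. If $r\equiv1$, then $\Gamma$ is proportional to the mass of the certified set.

The learner has a safety critic $q_\zeta(s,a)$ and a reward critic $Q_w(s,a)$. Their parameters lie in the unit balls $\mathbb B^p$ and $\mathbb B^d$.

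**Assumption 1 (Smooth critics).** Both critics are measurable in $s$ and continuous in $a$. A known $\Lambda\ge1$ bounds their absolute values, the norms of their parameter gradients, and the Lipschitz constants of those gradients, uniformly in $(s,a)$.

By Grönwall's inequality, this holds for $(L_0,L_1)$-smooth networks, as in Ma et al. (2022), whose values and gradients are bounded at the zero parameter. Larger parameter balls can be rescaled.

**Definition 2 (Certified pair).** Let $\delta\in(0,1]$. The pair $(\zeta,w)$ is *$\delta$-certified* if $\min_aq_\zeta(s,a)\le-\delta$ on $\mathcal S_0$ and every transition $(s,a,r,s')$ satisfies:

- **(C1)** $\min_{a'}q_\zeta(s',a')\le\max\{q_\zeta(s,a)-\eta,0\}-\delta$.
- **(C2)** If $q_\zeta(s,a)\le0$ and $s\in\mathcal S_s$, then $s'\in\mathcal S_s$.
- **(C3)** If $q_\zeta(s,a)\le0$, then some $a'$ has $q_\zeta(s',a')\le-\delta$ and $Q_w(s,a)\le r+\gamma Q_w(s',a')$.

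Our benchmark is the supremum over all such pairs,
$$\Gamma_\delta=\sup_{(\zeta,w)}\ \mathbb E_{s\sim f}\Big[\mathbf 1\{s\in\mathcal S_s\}\max\big(\{0\}\cup\{Q_w(s,a):q_\zeta(s,a)\le-\delta\}\big)\Big].$$

**Assumption 2 (Feasibility).** A $\delta$-certified pair exists.

The benchmark covers the valid indexes and safe policies whose critics are represented exactly.

**Lemma 1.** Let $\phi$ be an index with $\mathcal S_0\subseteq\mathcal C_\phi$, such that $s\in\mathcal S_s$ and $\phi(s')\le0$ imply $s'\in\mathcal S_s$. Let a stationary policy $\pi$ satisfy $\phi(s')\le\max\{\phi(s)-\eta,0\}-\delta$ almost surely at every state. If $q_\zeta=\phi\circ\mathcal F$ and $Q_w=Q^\pi$, then $(\zeta,w)$ is $\delta$-certified and $\Gamma_\delta\ge\mathbb E_f[\mathbf 1\{s\in\mathcal C_\phi\}v^\pi(s)]$.

*Proof.* Since $v^\pi(s)$ is the average of $Q^\pi(s,\cdot)$ under $\pi$, each state has an action that satisfies the margin inequality and has $Q^\pi(s,a)\ge v^\pi(s)$. Taking this action at $s'$ gives (C1) and (C3). Taking it at states of $\mathcal C_\phi$ gives the condition on $\mathcal S_0$ and the bound on $\Gamma_\delta$. Condition (C2) is assumed. ∎

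The implication required of $\phi$ holds when $\phi\ge\phi_0$. It also holds for the first-order index $\phi(s')=\phi_0(s')+c\,(\phi_0(s')-\phi_0(s))$ with $c\ge0$.

## 3 Joint Synthesis by Layered Critics

This section explains when a transition refutes a candidate and how candidates are arranged in layers.

### 3.1 Refutation of Candidates

Fix $\varepsilon\in(0,1/2]$. Let $I$ be the least integer with $\kappa:=2^{-I}\le(1-\gamma)\varepsilon/40$. Take a $\delta/(4\Lambda)$-net of $\mathbb B^p$, and let $Z_0$ consist of its points with $\min_aq_\zeta(s,a)\le-3\delta/4$ on $\mathcal S_0$. Let $W_0$ be a $\kappa/\Lambda$-net of $\mathbb B^d$. We can arrange
$$|Z_0|\le(1+8\Lambda/\delta)^p,\qquad|W_0|\le(1+2\Lambda/\kappa)^d.$$
Put $N=|Z_0||W_0|$ and $H=\lceil(\Lambda+1)/\eta\rceil$.

For $j\in\{0,\dots,H\}$, we say that $\zeta$ *offers* the action $a$ at state $s$ and *level* $j$ if $q_\zeta(s,a)\le j\eta-3\delta/4$. Every action is offered at level $H$. A transition $(s,a,r,s')$ *refutes* candidates by three rules.

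- **(R1)** It refutes $\zeta$ if, for some $j$, $q_\zeta(s,a)\le j\eta-\delta/4$ and $\zeta$ offers no action at $s'$ and level $(j-1)^+$.
- **(R2)** It refutes $\zeta$ if $q_\zeta(s,a)\le-\delta/4$, $s\in\mathcal S_s$ and $s'\notin\mathcal S_s$.
- **(R3)** It refutes $(\zeta,w)$ if $q_\zeta(s,a)\le-\delta/4$ and no action $a'$ offered by $\zeta$ at $s'$ and level $0$ has $Q_w(s,a)\le r+\gamma Q_w(s',a')+2\kappa$.

Refuting $\zeta$ refutes every pair containing it. The *promise* $u_x(s)\in[0,\Lambda]$ of a pair $x=(\zeta,w)$ is
$$u_x(s)=\mathbf 1\{s\in\mathcal S_s\}\max\big(\{0\}\cup\{Q_w(s,a):q_\zeta(s,a)\le-3\delta/4\}\big).$$

**Lemma 2.** Some $x^\circ\in Z_0\times W_0$ is refuted by no transition and has $\mathbb E_fu_{x^\circ}\ge\Gamma_\delta-\kappa$.

*Proof.* Round a $\delta$-certified pair to the nets. This changes $q$ by at most $\delta/4$ and $Q$ by at most $\kappa$. Hence the rounded pair lies in $Z_0\times W_0$, and (C1)–(C3) rule out (R1)–(R3), respectively. Its promise is at least the integrand in $\Gamma_\delta$ minus $\kappa$. There are finitely many rounded pairs, so we may take one with the largest mean promise. ∎

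### 3.2 Layers for Safety Index Synthesis

Fix an ordered $\frac12\sqrt{\delta/\Lambda}$-net of the ball of radius $3/2$ in $\mathbb R^p$, with
$$M\le(49\Lambda/\delta)^{p/2}$$
points called *anchors*. We peel a set $Z\subseteq Z_0$ in rounds. In each round, every anchor in turn removes the nearest remaining point, if there is one. Ties follow a fixed order on $Z_0$. The points removed in round $i$ form *layer $i$*. The points left after $K$ rounds form layer $K+1$, denoted $\operatorname{core}_K(Z)$.

**Lemma 3 (Safety layers).**

1. If $\zeta$ lies in layer $i$ or higher, then for every $(s,a)$ some $\zeta'$ in layer $i$ has $q_{\zeta'}(s,a)\le q_\zeta(s,a)+\delta/2$.
2. If $\operatorname{core}_K(Z)$ is empty, then $|Z|\le KM$.
3. If $Z'\subseteq Z$, then $\operatorname{core}_K(Z')\subseteq\operatorname{core}_K(Z)$.

*Proof.* See Appendix A.1.

### 3.3 Unified Layers for Safety and Reward

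To preserve a promise, one substitute must approve of the action under both critics. For $V\subseteq Z_0\times W_0$, call $P\subseteq V$ a *$\nu$-kernel* of $V$ if for every $(\zeta,w)\in V$ and every $(s,a)$, some $(\zeta',w')\in P$ satisfies
$$q_{\zeta'}(s,a)\le q_\zeta(s,a)+\delta/2,\qquad Q_{w'}(s,a)\ge Q_w(s,a)-\nu.$$
Rule (R3) destroys the product structure of $V$, so we cannot take a product of two separate kernels. The product bound nevertheless holds, up to a logarithm.

**Lemma 4 (Joint kernel).** For $\nu\in(0,1/2]$, every $V\subseteq Z_0\times W_0$ has a $\nu$-kernel with at most $D\nu^{-d/2}$ elements, where
$$D=52(p+d+3)(64\Lambda/\delta)^{p/2}(32\Lambda)^{d/2}\ln(N+1).$$

*Proof.* See Appendix A.2.

## 4 Algorithm using Layered Elimination

We now describe the algorithm and state its guarantees. Ties and unspecified choices follow fixed rules, lexicographic in the case of actions.

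### 4.1 Algorithm Details

The learner keeps a set $V$ of pairs and an integer $k\ge0$. Let $Z$ be the set of first coordinates of $V$, and let $K=(H+2)k$. Before each episode, $k$ is replaced by $\lfloor k/2\rfloor$ as long as $\operatorname{core}_K(Z)$ is empty.

**Certificate.** Let $h_j(s)$ be the highest safety layer with a member that offers an action at state $s$ and level $j$. Set $h_j(s)=0$ if there is none. Draw $\tau_0$ uniformly from $\{k+1,\dots,2k+1\}$, and put $\tau_j=(j+2)k+1$ for $1\le j\le H$. Define
$$j(s)=\min\{j:h_j(s)\ge\tau_j\},\qquad\phi(s)=\eta\,(2j(s)-1).$$
The minimum exists because $h_H(s)=K+1=\tau_H$. The choice of $Z_0$ gives $\mathcal S_0\subseteq\mathcal C_\phi$. Constraint (1) is equivalent to
$$j(s')\le(j(s)-1)^+.\tag{2}$$

**Reward layers.** Let $V'=\{(\zeta,w)\in V:\zeta\in\operatorname{core}_K(Z)\}$ and $\kappa_i=2^{-i}$. For $i=1,\dots,I$ in order, remove
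$$n_i=\big\lfloor|V'|\kappa_i^{d/2}/(2ID)\big\rfloor$$
successive $\kappa_i$-kernels from a copy of $V'$. Each is a kernel of what remains, supplied by Lemma 4. At most half of $V'$ is used. Choose a remaining pair $x$, called the *leader*, and make $\{x\}$ the last layer, with tolerance $\kappa$. Number the layers in order of creation. The tolerance $\nu_m$ of layer $m$ is nonincreasing in $m$.

Layer $m$ carries the budget
$$b^m_0=u_x(s_0),\qquad b^m_{t+1}=(b^m_t-r_t-3\nu_m)/\gamma.\tag{3}$$
It is *active* at time $t$ if some $(\zeta,w)$ in layer $m$ or higher offers a level-$0$ action $a$ at $s_t$ with $Q_w(s_t,a)\ge b^m_t$.

**Policy.** Let $\ell_t=j(s_t)$ until $j(s_t)$ first equals $0$, and let $\ell_t=0$ from then on.

- If $u_x(s_0)>0$ and some reward layer is active, play an action that witnesses the highest active reward layer.
- Otherwise, play an action offered at level $\ell_t$ by a member of safety layer $h_{\ell_t}(s_t)$. If $h_{\ell_t}(s_t)=0$, play a fixed action.

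A *run* starts from a given $V$, with $k=|Z_0|$, and plays $n$ episodes in this way. The number $n$ is given in (8). After each episode, refuted pairs are deleted from $V$. The run is *aborted* if $V$ is empty at the start of an episode, and *completed* otherwise.

> **Algorithm 1: Layered joint synthesis.** Let $L=1+\lceil\log_2(16\Lambda/\varepsilon)\rceil$.
>
> 1. Perform a run from $Z_0\times W_0$. For every pair $x$, let $\hat u_x$ be the average of $u_x$ over the $n$ initial states of this run.
> 2. Set $[\underline c,\overline c]=[0,2\Lambda]$ and repeat the following $L-1$ times. Let $c$ be the midpoint, and perform a run from $\{x:\hat u_x\ge c\}$. Set $\underline c=c$ if the run is completed, and $\overline c=c$ otherwise.
> 3. Return the pair $(\phi,\pi)$ used in a uniformly random episode of the last completed run.

### 4.2 Convergence Analysis

**Theorem 1 (Global joint synthesis).** Suppose that Assumptions 1 and 2 hold and that $\gamma^T\Lambda\le\varepsilon/4$. Algorithm 1 returns $(\phi,\pi)$ with
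$$\mathcal S_0\subseteq\mathcal C_\phi,\qquad\mathbb E\operatorname{Risk}(\phi,\pi)\le\varepsilon,\qquad\mathbb E\big[\Gamma_\delta-\Gamma(\phi,\pi)\big]^+\le\varepsilon,\tag{4}$$
where the expectations are over training. In every realization,
$$\#\{\text{episodes}\}\le C\,\delta^{-p/2}\,\varepsilon^{-\max\{d,4\}/2}\log^6\frac2{\delta\varepsilon},$$
$$\#\{\text{unsafe episodes}\}\le C'\,\delta^{-p/2}\log\frac2\delta\,\log\frac2\varepsilon.$$
Here $C$ depends only on $(p,d,\Lambda,\eta,\gamma)$, and $C'$ only on $(p,\Lambda,\eta)$.

*Proof.* See Appendix B.

The synthesis loss of Ma et al. (2022) is the mean positive part of the violation of (1). On the trajectories of $\pi$ it is at most $2H\eta\operatorname{Risk}(\phi,\pi)$, so it approaches its global minimum of zero.

**Corollary 1 (Almost sure convergence).** Apply Algorithm 1 in stages $m=1,2,\dots$ with $\varepsilon=2^{-m}$ and admissible episode lengths, never restoring a refuted $\zeta$. Almost surely,
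$$\operatorname{Risk}(\phi_m,\pi_m)\to0,\qquad\liminf_m\Gamma(\phi_m,\pi_m)\ge\Gamma_\delta,$$
and at most $|Z_0|$ episodes are ever unsafe. If the margin is unknown, use $\delta=2^{-m}$ and fresh nets in stage $m$. The two limits then hold with $\sup_{\delta>0}\Gamma_\delta$ in place of $\Gamma_\delta$.

*Proof.* By (4), the risks and the positive parts of the gaps have summable expectations, so they tend to zero almost surely. Each unsafe episode refutes a new member of $Z_0$ (Appendix B.1), and these deletions do not affect Lemma 2. For an unknown margin, Assumption 2 holds in all sufficiently late stages, and $\Gamma_\delta$ is nonincreasing in $\delta$. The earlier stages may return anything. ∎

**Remark 1 (Scope).** Theorem 1 concerns Algorithm 1, not the gradient iteration of FAC-SIS. It counts interactions with the system, while the computation involves enumerating nets, finding kernels and optimizing over actions. The returned certificate is stationary but combines many critics, and the policy has memory. Validity is guaranteed along the policy's own episodes, not at states that it never visits.

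## 5 Lower Bounds

We consider three questions:

1. Can another algorithm have fewer unsafe episodes?
2. Can it use fewer episodes in total?
3. Is it necessary to combine several safety critics?

**Theorem 2.** Fix $p,d\ge1$, $\Lambda=16$, $\eta=1$ and $\gamma=1/2$. There is $c>0$ such that the following holds for all sufficiently large integers $1/\delta$ and all $\varepsilon\in(0,1/2]$. For each item there are known critics and a family of systems satisfying Assumptions 1 and 2, with the stated property.

1. A learner that guarantees (4) on the family has at least $c\,\delta^{-p/2}$ expected unsafe episodes on some member.
2. A learner that guarantees (4) on the family uses at least $c\,\delta^{-p/2}\varepsilon^{-d/2}$ expected episodes on some member.
3. Let $T\ge p(2/\delta+1)+2$. Suppose that a learner returns one parameter $\zeta$ and a policy for which $q_\zeta(s_t,a_t)\le0$ for all $t<T$, with probability at least $1/2$ on every member. Then it uses at least $c\,\delta^{-p}$ expected episodes on some member.

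*Proof.* See Appendix C.

Thus the exponent for unsafe episodes in Theorem 1 is optimal. Both exponents for total episodes are optimal when $d\ge4$. In particular, exponential dependence on the number of parameters is unavoidable under these assumptions.

Algorithm 1 meets the criterion of item 3 in $\tilde O(\delta^{-p/2})$ episodes once $q_\zeta$ is replaced by the minimum of the critics in layers $\tau_0$ and higher. Combining critics therefore gives a quadratic saving.

## 6 Conclusion

We showed that a safety certificate and a near-globally-optimal safe policy can be learned together in finite time, assuming only that smooth critics can certify some policy. The unavoidable number of unsafe episodes is $\delta^{-p/2}$ up to logarithms, whatever the size of the reward critic. Open questions include the sharp dependence on $\varepsilon$ for $d<4$, stochastic dynamics, and structural conditions that permit computation polynomial in $p$ and $d$.

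## Appendix A. Theoretical Results in Section 3

Both proofs use a ball inside a superlevel set. Let $g$ be a function on a unit ball whose gradient is bounded by $\Lambda$ and is $\Lambda$-Lipschitz. For a point $z$ of that ball and $\sigma\in(0,1]$, set
$$c=z+\nabla g(z)/\Lambda,\qquad\mu=(z+c)/2,\qquad\rho^2=|z-c|^2+\sigma^2.$$
Then $|\mu|\le3/2$ and $\rho\le\sqrt2$. Taylor's inequality gives
$$g(z')-g(z)\ge\langle\nabla g(z),z'-z\rangle-\tfrac\Lambda2|z'-z|^2=\tfrac\Lambda2\big(|z-c|^2-|z'-c|^2\big).$$
Hence, for $z'$ in the unit ball,
$$|z'-c|\le\rho\ \Longrightarrow\ g(z')\ge g(z)-\Lambda\sigma^2/2.\tag{5}$$

### A.1 Proof of Lemma 3

For item 1, we may assume that $\zeta$ lies above layer $i$. Apply the construction to $g=-q_\cdot(s,a)$, $z=\zeta$ and $\sigma=\sqrt{\delta/\Lambda}$. Choose an anchor $y$ with $|y-\mu|\le\sigma/2$. By the parallelogram law,
$$(|y-\zeta|+|y-c|)^2\le4|y-\mu|^2+|\zeta-c|^2\le\rho^2.$$
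The point $\zeta$ was available throughout round $i$, so in that round $y$ removed some $\zeta'$ with $|y-\zeta'|\le|y-\zeta|$. Thus $|\zeta'-c|\le\rho$, and (5) proves the claim.

Item 2 holds because each round removes at most $M$ points.

For item 3, peel $Z'$ and $Z$ simultaneously. Suppose the remaining sets satisfy $R'\subseteq R$, and the next anchor removes $z$ from $R$. If $z\in R'$, the anchor also removes $z$ from $R'$. Otherwise $R'\subseteq R\setminus\{z\}$ already. The inclusion persists in both cases. ∎

### A.2 Proof of Lemma 4

Assume that $V$ is nonempty. Put $\sigma_1=\sqrt{\delta/\Lambda}$, $\sigma_2=\sqrt{2\nu/\Lambda}$ and $(p_1,p_2)=(p,d)$. Independently draw $y_i$ uniformly from the ball of radius $2$ in $\mathbb R^{p_i}$, and $\theta$ uniformly from $(0,\pi/2)$. Select a pair $(z'_1,z'_2)\in V$ that minimizes
$$\max\Big\{\frac{|y_1-z'_1|}{\sigma_1\cos\theta},\ \frac{|y_2-z'_2|}{\sigma_2\sin\theta}\Big\}.\tag{6}$$

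Fix $(z_1,z_2)\in V$ and $(s,a)$. Define $c_i,\mu_i,\rho_i$ as above for $g_1=-q_\cdot(s,a)$ and $g_2=Q_\cdot(s,a)$. By (5), every member of
$$Y=V\cap\big(\bar B(c_1,\rho_1)\times\bar B(c_2,\rho_2)\big)$$
is an admissible substitute for $(z_1,z_2)$ at $(s,a)$. We bound from below the probability that the selected pair lies in $Y$.

**Positions.** The concave function $e_i(y)=\rho_i-|y-z_i|-|y-c_i|$ is nonnegative on an ellipsoid centered at $\mu_i$, with semi-axes $\rho_i/2,\sigma_i/2,\dots,\sigma_i/2$. At the center,
$$e_i(\mu_i)=\rho_i-|z_i-c_i|\ge\sigma_i^2/(2\rho_i).$$
Let $E_i$ be this ellipsoid shrunk by one half about its center. On $E_i$ we have $e_i\ge\sigma_i^2/(4\rho_i)$ by concavity, and $|y-c_i|\le3\rho_i/4$. The set $E_i$ lies in the ball of radius $2$. Writing $\lambda_i=\rho_i/\sigma_i$, we obtain
$$\Pr(y_i\in E_i)=\lambda_i(\sigma_i/8)^{p_i}.$$

**Angle.** Suppose that $y_i\in E_i$ for $i=1,2$. Put $\alpha_i=|y_i-z_i|/\sigma_i$ and $\beta_i=(\rho_i-|y_i-c_i|)/\sigma_i$. Then
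$$\beta_i-\alpha_i\ge\frac1{4\lambda_i},\qquad\frac{\lambda_i}4\le\beta_i\le\lambda_i.$$
The vectors $(\beta_1,\alpha_2)$ and $(\alpha_1,\beta_2)$ have squared lengths at most $\lambda_1^2+\lambda_2^2$. Their determinant satisfies
$$\beta_1\beta_2-\alpha_1\alpha_2\ge\max\{\beta_2(\beta_1-\alpha_1),\ \beta_1(\beta_2-\alpha_2)\}\ge\frac{\lambda_1^2+\lambda_2^2}{32\lambda_1\lambda_2}.$$
The angle between them is therefore at least $1/(32\lambda_1\lambda_2)$. So, with probability at least $1/(51\lambda_1\lambda_2)$, some point $t(\cos\theta,\sin\theta)$ lies in $[\alpha_1,\beta_1]\times[\alpha_2,\beta_2]$.

On this event, $(z_1,z_2)$ has score at most $t$ in (6), and hence so does the selected pair. Thus $|y_i-z_i'|\le\sigma_i\beta_i$, which gives $|z_i'-c_i|\le\rho_i$. The factors $\lambda_i$ cancel when we multiply the probabilities:
$$\Pr(\text{the selected pair lies in }Y)\ge\omega:=(\sigma_1/8)^p(\sigma_2/8)^d/51.$$

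**Union bound.** Closed balls in $\mathbb R^m$ have VC dimension $m+1$ (Dudley, 1979). They therefore cut at most $(N+1)^{m+1}$ subsets from $N$ points (Sauer, 1972). So there are at most $(N+1)^{p+d+2}$ different sets $Y$. With positive probability, $\lceil(p+d+3)\ln(N+1)/\omega\rceil\le D\nu^{-d/2}$ independent selections meet all of them. Such selections form a $\nu$-kernel. ∎

## Appendix B. Theoretical Results in Section 4

The proof of Theorem 1 follows the three timescales of the algorithm.

1. Within an episode, a failure or a broken promise is charged to the candidates it refutes.
2. Within a run, the limited supply of candidates bounds these charges.
3. Across runs, bisection locates the globally optimal promise.

Let $\bar d=\max\{d,4\}$, and define
$$G=\lfloor\log_2|Z_0|\rfloor+2,\qquad U=2(H+2)MG,\qquad A=2GID(1+\ln N),\tag{7}$$
$$n=\Big\lceil\Lambda AI\kappa^{-\bar d/2}+\varepsilon^{-2}\big(L^2(H+2)U+64L^2\Lambda^2+32\Lambda^2\ln(2N)\big)\Big\rceil.\tag{8}$$

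### B.1 Timescale 1: One Episode

Let $X$ be the number of members of $Z$ refuted by (R1) or (R2) in the episode.

If $u_x(s_0)>0$, a core member offers a level-$0$ action at $s_0$. Then $s_0\in\mathcal C_\phi$ and $\ell_t=0$ throughout. Moreover, every action chosen by a reward layer is offered at level $0$ by a core member. Consequently, in both branches of the policy, $a_t$ is offered at level $\ell_t$ by a member of layer $h_{\ell_t}(s_t)$ whenever that number is positive.

By Lemma 3, each layer $i\le h_{\ell_t}(s_t)$ has a member with $q_\zeta(s_t,a_t)\le\ell_t\eta-\delta/4$. Rules (R1) and (R2) now give the following fact.

> $(\ast)$ A layer $i\le h_{\ell_t}(s_t)$ loses a member if $h_{(\ell_t-1)^+}(s_{t+1})<i$. It also loses a member if $\ell_t=0$, $s_t\in\mathcal S_s$ and $s_{t+1}\notin\mathcal S_s$.

**Unsafe episodes.** At a visit to $\mathcal C_\phi$ we have $h_0\ge\tau_0\ge k+1$, and the level stays at $0$ afterwards. Consider a layer $i\le k+1$ and the first subsequent exit from $\mathcal S_s$. Either $h_0$ falls below $i$ before this exit, or $h_0\ge i$ when the exit action is played. In both cases $(\ast)$ applies. The layers are disjoint, so
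$$\text{the episode is unsafe}\ \Longrightarrow\ X\ge k+1.\tag{9}$$

**Violations of the constraint.** Let $t_0$ be the first time with $j(s_{t_0})=0$, or $\infty$ if there is none. Call a violation of (2) at a time $t<t_0$ *early*. At such a time, with $j=j(s_t)\ge1$, we have $h_j(s_t)\ge\tau_j$ and $h_{j-1}(s_{t+1})<\tau_{j-1}$. By $(\ast)$, each of the layers $\tau_{j-1},\dots,\tau_j$ loses a member. Hence an early violation also gives $X\ge k+1$.

Fix the past and $s_0$. Divide the $k+1$ values of $\tau_0$ into $H+2$ groups, according to whether $t_0=0,1,\dots,H$ or $t_0>H$. We claim that if $g$ values in a group lead to failure, then each of those episodes has $X\ge g$.

In the last group, every failing episode has an early violation. Indeed, without one, $j(s_t)$ decreases strictly until it reaches $0$. It then either reaches $0$ by time $H$, or the episode ends first and does not fail.

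In any other group, all values of $\tau_0$ produce the same trajectory, and hence the same $X$. This is because before $t_0$ the level depends only on $\tau_1,\dots,\tau_H$ and the state, and afterwards it is $0$. If some failing value gives an unsafe episode or an early violation, then $X\ge k+1\ge g$. Otherwise, for each failing value $\tau$, the first violation satisfies $h_0(s_t)\ge\tau>h_0(s_{t+1})$. By $(\ast)$, layer $\tau$ loses a member. These are $g$ different layers, which proves the claim.

The claim gives $\mathbb E[X\mid\text{past},s_0]\ge\sum g^2/(k+1)$, with the sum over groups. By Cauchy–Schwarz,
$$\Pr(\text{failure}\mid\text{past},s_0)^2=\frac{(\sum g)^2}{(k+1)^2}\le(H+2)\,\mathbb E\Big[\frac X{k+1}\,\Big|\,\text{past},s_0\Big].\tag{10}$$

**Broken promises.** Define the shortfall
$$\Delta=\Big[u_x(s_0)-\mathbf 1\{s_0\in\mathcal C_\phi\}\sum_{t<T}\gamma^tr_t-\gamma^T\Lambda\Big]^+\in[0,\Lambda].$$
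It vanishes unless $u_x(s_0)>0$, so assume this. The leader then makes every reward layer active at time $0$.

Suppose that layer $m$ is active at time $t<T$. The budgets (3) are nondecreasing in the layer index. Hence the played action is offered by a pair in layer $m$ or higher with $Q(s_t,a_t)\ge b_t^m$. By the kernel property, layer $m$ contains a pair $(\zeta,w)$ with
$$q_\zeta(s_t,a_t)\le-\delta/4,\qquad Q_w(s_t,a_t)\ge b^m_t-\nu_m.$$
For the last layer, this pair is the leader itself. Unless (R3) refutes it, the pair offers a level-$0$ action $a'$ at $s_{t+1}$ with
$$\gamma Q_w(s_{t+1},a')\ge b^m_t-\nu_m-r_t-2\kappa\ge\gamma b^m_{t+1}.$$
So a reward layer can become inactive only by losing a member.

If layer $m$ is active at time $T$, then $b^m_T\le\Lambda$, and telescoping (3) gives $\Delta\le3\nu_m/(1-\gamma)$. Therefore, if $\Delta>3\kappa_i/(1-\gamma)$, the $n_i$ layers built as $\kappa_i$-kernels and the leader's layer all lose a member. Thus
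$$\Delta>\frac{3\kappa_i}{1-\gamma}\ \Longrightarrow\ \text{at least }n_i+1\ge\frac{\kappa_i^{d/2}}{2ID}\,|V'|\text{ pairs of }V'\text{ are refuted}.\tag{11}$$

### B.2 Timescale 2: One Run

A *phase* is a maximal stretch of episodes with the same $k$. A run has at most $G$ phases.

**Safety.** Throughout a phase, $|Z|\le2(H+2)M(k+1)$. For the initial value $k=|Z_0|$ this is immediate. Any later value was obtained by halving some $k'\le2k+1$ whose core was empty, so the bound follows from Lemma 3 and the fact that $Z$ only shrinks. Each candidate is deleted at most once in a run, and therefore
$$\sum_{\text{episodes of the run}}\frac X{k+1}\le U.\tag{12}$$
By (9), a run has at most $U$ unsafe episodes. By (10), (12) and Jensen's inequality,
$$\frac1n\sum_{e=1}^n\Pr(\text{episode }e\text{ is played and fails})\le\sqrt{(H+2)U/n}\le\varepsilon/L.\tag{13}$$

**Reward.** Within a phase, $V'$ only shrinks, by item 3 of Lemma 3. It has between $1$ and $N$ elements at the start of every episode. By (11), a phase contains at most $1+2ID\kappa_i^{-d/2}\ln N$ episodes with $\Delta>3\kappa_i/(1-\gamma)$. A run therefore contains at most $A\kappa_i^{-d/2}$ of them.

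Splitting the range of $\Delta$ dyadically gives
$$(1-\gamma)\Delta\le3\kappa+6\Lambda\sum_{i=1}^I\kappa_i\,\mathbf 1\{\Delta>3\kappa_i/(1-\gamma)\}.$$
Since $\kappa_i^{1-d/2}\le\kappa^{1-\bar d/2}$, the choice (8) yields, in every realization of a run,
$$\frac1n\sum_e\Delta_e\le\frac{3\kappa+6\Lambda AI\kappa^{1-\bar d/2}/n}{1-\gamma}\le\frac{9\kappa}{1-\gamma}.\tag{14}$$

### B.3 Timescale 3: The Sequence of Runs

The first run contains $x^\circ$ and is therefore completed. There are at most $Ln$ episodes in total, and at most $LU$ are unsafe. Substituting (7) and (8) gives the two counts in Theorem 1.

**Validity.** Given the past and $\tau_0$, the risk of the pair used in an episode is the probability that this episode fails. Risks are nonnegative, so the average risk in the last completed run is at most the sum of the averages over all $L$ runs. Here unplayed episodes count as zero. By (13), $\mathbb E\operatorname{Risk}(\phi,\pi)\le\varepsilon$.

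**Global optimality.** A run with threshold $c\le\hat u_{x^\circ}$ cannot be aborted. Hence $\overline c>\hat u_{x^\circ}$ throughout. At termination $\overline c-\underline c\le\varepsilon/8$, so every leader $x$ of the last completed run satisfies $\hat u_x\ge\hat u_{x^\circ}-\varepsilon/8$.

Let $\xi=\max_x|\hat u_x-\mathbb E_fu_x|$. Hoeffding's maximal inequality for $N$ averages of $n$ independent variables in $[0,\Lambda]$ gives
$$\mathbb E\xi\le\Lambda\sqrt{\ln(2N)/(2n)}\le\varepsilon/8.$$
Let $\bar\Delta_e$ be the mean of $\Delta_e$ given the past and that episode's $\tau_0$. By the definition of the shortfall, the pair used in episode $e$ has $\Gamma\ge\mathbb E_fu_x-\gamma^T\Lambda-\bar\Delta_e$. With Lemma 2, the returned pair satisfies
$$[\Gamma_\delta-\Gamma(\phi,\pi)]^+\le\kappa+2\xi+\varepsilon/8+\gamma^T\Lambda+\bar\Delta_{\rm out}.$$

In each run, $\sum_e(\bar\Delta_e-\Delta_e)$ is a martingale sum with at most $n$ increments bounded by $\Lambda$. Its expected absolute value is at most $\Lambda\sqrt n$. Summing these errors over all runs and using (14),
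$$\mathbb E\bar\Delta_{\rm out}\le\frac{9\kappa}{1-\gamma}+\frac{L\Lambda}{\sqrt n}\le\frac{9\kappa}{1-\gamma}+\frac\varepsilon8.$$
Finally, $\kappa+9\kappa/(1-\gamma)\le\varepsilon/4$. Adding the terms gives
$$\mathbb E[\Gamma_\delta-\Gamma(\phi,\pi)]^+\le\frac\varepsilon4+\frac\varepsilon4+\frac\varepsilon8+\frac\varepsilon4+\frac\varepsilon8=\varepsilon.\qquad∎$$

## Appendix C. Theoretical Results in Section 5

All three items of Theorem 2 reduce to one search problem. A hidden target is uniform on a finite set. Each episode makes one guess, and any guess is right for at most a fraction $\alpha$ of the targets. The observations before the guess, and those after a wrong guess, do not depend on the target. The returned policy must guess right with probability at least $1/2$.

Put $m=\lfloor1/(4\alpha)\rfloor$. Fix the randomness of the learner and of its returned policy, and simulate it with every guess declared wrong. Record its first $m$ guesses. If it stops earlier, record its guesses and that of the returned policy. With probability at least $3/4$, all recorded guesses are wrong for the true target. The learner then either plays $m$ wrong episodes or returns a wrong guess. The latter has probability at most $1/2$. So, for some target,
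$$\mathbb E\,\#\{\text{wrong episodes}\}\ge\tfrac14\lfloor1/(4\alpha)\rfloor.\tag{15}$$

In every construction, $f$ is the point mass at $s_0$ and $\mathcal S_0=\{s_0\}$. The state $s_+$ is safe and absorbing. Unless stated otherwise, states are safe, $q=-\delta$, $Q=0$ and $r=0$.

Let $\psi(z)=([1-|z|^2]^+)^2$. Its gradient has norm at most $2$ and is $8$-Lipschitz. By a volume comparison, there are a $\sqrt\delta$-separated set $\mathcal Y\subseteq\mathbb B^p$ and a $\sqrt\varepsilon$-separated set $\mathcal Z\subseteq\mathbb B^d$ with $|\mathcal Y|\ge\delta^{-p/2}$ and $|\mathcal Z|\ge\varepsilon^{-d/2}$.

**Item 1.** Take $\mathcal A=\mathcal Y$ and
$$q_\zeta(s_0,y)=\delta-2\delta\,\psi\big((\zeta-y)/\sqrt\delta\big).\tag{16}$$
A hidden action $y^*$ leads to $s_+$. Every other action leads to a state $s_-\notin\mathcal S_s$, and from there to $s_+$. Assumption 1 holds with $\Lambda=16$. For $\zeta=y^*$, the value (16) is $-\delta$ at $y^*$ and $\delta$ at every other action, so Definition 2 holds. Guarantee (4) forces the returned policy to play $y^*$ with probability at least $1/2$. Every wrong episode is unsafe, and (15) applies with $\alpha=1/|\mathcal Y|$.

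**Item 2.** Take $\mathcal A=\mathcal Y\times\mathcal Z$, with every action leading to $s_+$. Define $q_\zeta(s_0,(y,z))$ by (16), and let
$$Q_w(s_0,(y,z))=2\varepsilon\,\psi\big((w-z)/\sqrt\varepsilon\big).$$
One hidden action $(y^*,z^*)$ earns reward $2\varepsilon$ at $s_0$. The pair $(\zeta,w)=(y^*,z^*)$ is $\delta$-certified, because at $s_0$ condition (C3) applies only to actions with $y=y^*$. Hence $\Gamma_\delta\ge2\varepsilon$, and (4) forces the hidden action to be played with probability at least $1/2$. Apply (15) with $\alpha=1/(|\mathcal Y||\mathcal Z|)$.

**Item 3.** The target $\zeta^*$ is uniform on $\delta\mathbb Z^p\cap\mathbb B^p$, which has $\Omega(\delta^{-p})$ points. The states $(i,y)$, with $1\le i\le p+1$ and $y\in(\delta\mathbb Z\cap[-1,1])^p$, scan the coordinates starting from $s_0=(1,(-1,\dots,-1))$. For $i\le p$ there are two actions.

- *Stop* has $q_\zeta=\zeta_i-y_i-\delta$ and leads to $(i+1,y)$.
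- *Raise*, available when $y_i<1$, has $q_\zeta=y_i-\zeta_i-\delta$ and increases $y_i$ by $\delta$.

The state $(p+1,y)$ leads to $s_+$ if $\|y-\zeta^*\|_\infty<4\delta$, and otherwise to a state $o_y$. At $o_y$ there are $2p$ actions, with values $q_\zeta=3\delta\pm(\zeta_i-y_i)$, all leading to $s_+$. We duplicate actions so that every state has the same action set.

The initial state and every successor state have an action with $q_{\zeta^*}\le-\delta$. Since all states are safe and $Q=r=0$, Definition 2 holds for $\zeta^*$.

Suppose that $q_\zeta(s_t,a_t)\le0$ throughout an episode. The scan then ends at a point $y$ with $\|\zeta-y\|_\infty\le2\delta$, so every action at $o_y$ has $q_\zeta\ge\delta$. The episode is long enough to act at $o_y$, so it must instead reach $s_+$. Regard $y$ as the guess. It is right for at most $7^p$ targets, and (15) applies with $\alpha=O(\delta^p)$. ∎
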